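# Noise or Rounding? An Exact Threshold for Gaussian Privacy in the Keynesian Beauty Contest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elzayn and Schutzman introduced a Keynesian Beauty Contest in which agents hide their signals by adding noise to a linear action. We determine exactly when this is the best way to hide. Our setting has a continuum of agents, symmetric play, commitment to arbitrary randomized strategies, and privacy measured by an observer's posterior entropy. Linear strategies with Gaussian noise attain the whole privacy–utility frontier if and only if an explicit threshold condition holds. It holds whenever the observer is at least as well informed as a player. When it fails, a nonlinear equilibrium for some privacy weight beats every linear strategy that is equally private. If the observer has only public information, every equilibrium is either Gaussian or a randomized rounding to a discrete menu, and non-Gaussian equilibria exist for some privacy weight exactly when the condition fails. If the agents also observe the state exactly, the game is the standard rational inattention beauty contest. There, any positive coordination motive makes every informative Gaussian equilibrium strictly worse for all agents than a discrete equilibrium.

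## 1 Introduction

An agent who wants to act on private information without revealing it can blur her action with noise, or she can confine herself to a few coarse answers. For a lone agent with a Gaussian signal, quadratic loss and an entropy measure of privacy, rate-distortion theory says that Gaussian noise is best.

Coordination changes the comparison. Independent noise pushes agents apart, whereas agents who round similar signals to a shared menu tend to give the same answer. Elzayn and Schutzman [5] proposed the Keynesian Beauty Contest as a model of privacy without a trusted mechanism, and computed a price of privacy for linear strategies with added noise. Whether this is the price that agents must pay depends on whether such strategies are the right ones. We answer that question for entropy privacy.

### 1.1 Our results

We study symmetric play by a continuum of agents who commit to their strategies. Let $1-\alpha$ be the weight on coordination, $\rho$ the correlation between two agents' signals, and $\xi$ the squared correlation between an agent's signal and the observer's. The threshold condition is

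$$(1-\alpha)\rho^j\le \frac{1+\xi+\dots+\xi^j}{j+1}\qquad\text{for every integer } j\ge2. \tag{$\star$}$$

For $\rho<1$, Theorem 1 shows that Gaussian strategies attain the whole privacy–utility frontier if and only if $(\star)$ holds. An observer with the same quality of information as a player is the critical case. Against her, or anyone better informed, Gaussian noise is always optimal. If the observer's error variance exceeds the players' by any fixed factor, there are parameters for which a nonlinear equilibrium Pareto dominates every linear one. Corollary 1 gives the exact boundary.

Theorem 2 concerns an observer with only public information. Every equilibrium is then Gaussian or discrete. For $\rho<1$, condition $(\star)$ is equivalent to all equilibria being Gaussian at all privacy weights. For $\rho=1$, optimal play is discrete however weak the coordination motive is.

Theorem 3 measures what is at stake. At a given privacy level, restricting agents to linear strategies multiplies their excess loss by at most $1/\alpha$. Against an observer with only public information, the worst-case factor is at least $6/(\pi e\alpha)\approx0.70/\alpha$.

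### 1.2 Related Work

#### 1.2.1 Economics

The underlying game is that of Morris and Shin [13]. Entropy privacy is formally an information cost, which connects our model to rational inattention [16]. Gaussian equilibria of quadratic games with such costs are studied by Hébert and La'O [8] and Ui [17]. Hébert and La'O also show that mutual information costs admit an efficient equilibrium, and our Lemma 1 is a statement of that kind.

Yang [19] and Denti [4] show that flexible information acquisition can create multiple equilibria in coordination games. Closest to our case $\rho=1$, Rigos [14] characterizes the equilibria in continuous strategies and shows that they are sensitive to departures from a Gaussian prior. Here the prior stays exactly Gaussian. We know of no earlier proof that the Gaussian equilibrium is then inefficient for every positive coordination motive.

#### 1.2.2 Privacy and Information Theory

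For a single sender, linear policies are optimal or payoff dominant in several quadratic Gaussian privacy problems [2, 10]. Analyticity arguments for discreteness in single-agent problems go back to Fix [6] and Rose [15]; see also Jung et al. [9]. We begin from their argument, but our agents track a target that is itself determined in equilibrium.

The advantage of quantization in a linear-quadratic-Gaussian problem recalls Witsenhausen's counterexample [18], although our game is static. Our upper bound on welfare uses the I-MMSE formula of Guo, Shamai and Verdú [7]. Our improving deviations use Hermite perturbations, a technique developed for Gaussian networks by Abbe and Zheng [1].

## 2 Framework and Model

### 2.1 The Keynesian Beauty Contest

Each agent $i$ in a continuum chooses $\theta_i\in\mathbb R$ and earns

$$u_i=-(1-\alpha)(\theta_i-\bar\theta)^2-\alpha(\theta_i-s)^2,$$

where $s$ is the state, $\bar\theta$ is the average action, and $\alpha\in(0,1)$. We write $r=1-\alpha$.

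### 2.2 Information Structure

We condition on all public information and choose units so that $s\sim\mathcal N(0,1)$. Agent $i$ sees $x_i\sim\mathcal N(s,\sigma_x^2)$. Her observer sees her action and a signal $z\sim\mathcal N(s,\sigma_z^2)$, where $\sigma_z\in[0,\infty]$. All signal errors are independent. A fellow player has $\sigma_z=\sigma_x$, and an *outside observer* has $\sigma_z=\infty$. Set

$$\rho=\frac1{1+\sigma_x^2},\qquad \xi=\frac{\rho}{1+\sigma_z^2},\qquad b=\alpha\sqrt\rho,\qquad \lambda_j=r\rho^j,$$

and let $X=\sqrt\rho\,x_i$, a standard normal variable.

We assume $\sigma_x>0$, except where we explicitly allow the *common-signal case* $\sigma_x=0$, $\sigma_z=\infty$.

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. We repeatedly use Mehler's formula: if $X,X'$ are jointly normal and standard with correlation $t$, then $\mathbb E[h_j(X')\mid X]=t^jh_j(X)$.

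### 2.3 Privacy-Awareness

A *strategy* is any randomized map from $X$ to an action $\theta$ with $\mathbb E\theta^2<\infty$. Agents randomize independently. As in [5], the observer knows the strategy used but not its random draws. For $\beta\in(0,1)$, an agent maximizes

$$(1-\beta)\,\mathbb Eu_i+\beta\,h(x_i\mid\theta_i,z),$$

where $h$ is conditional differential entropy. Equivalently, she minimizes $-\mathbb Eu_i+2\nu I(\theta)$, where

$$I(\theta)=I(X;\theta\mid z),\qquad \nu=\frac{\beta}{2(1-\beta)}.$$

We call $I(\theta)$ the *leakage*. In the common-signal case, this is the beauty contest in which agents pay a mutual information cost to learn about the state.

The privacy definition in [5] describes a fellow player, and its displayed formula also conditions on $s$. These are our cases $\sigma_z=\sigma_x$ and $\sigma_z=0$. The computations in [5] use the entropy of the added noise in place of that of the posterior. We keep the posterior entropy, so our linear equilibria differ from theirs.

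## 3 The Extended Game

### 3.1 Defining the Extended Game

For a strategy $\theta$, write $f(X)=\mathbb E[\theta\mid X]=\sum_jf_jh_j(X)$.

**Definition (Types of strategy).** A strategy is *linear* if $f$ is affine, *Gaussian* if $(X,\theta)$ is jointly normal, and *discrete* if the support of $\theta$ has no finite accumulation point.

Thus an affine action plus any independent noise of finite variance is linear.

If everyone uses $\theta$, then $\bar\theta=\mathbb E[\theta\mid s]$ and $\mathbb E\bar\theta^2=\sum_j\rho^jf_j^2$. Each agent's expected loss $-\mathbb Eu_i$ is therefore

$$\ell(\theta)=\alpha+\mathbb E\theta^2-2bf_1-\sum_{j\ge0}\lambda_jf_j^2. \tag1$$

An agent who deviates to $\theta'$ has expected loss $\mathbb E(\theta'-g)^2$ plus a constant, where her *target* is

$$g=g(X)=\mathbb E[\alpha s+r\bar\theta\mid X]=bX+\sum_j\lambda_jf_jh_j(X). \tag2$$

We write $g_j$ for its Hermite coefficients. When $\rho<1$, the function $g$ is entire, because $g(x)-bx$ is $r$ times the integral of $f$ against the $\mathcal N(\rho x,1-\rho^2)$ density.

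**Definition (Equilibrium and optimality).** A strategy $\theta$ is an *equilibrium* if it minimizes $\mathbb E(\theta'-g)^2+2\nu I(\theta')$ over all strategies $\theta'$, where $g$ is its own target. It is *optimal* if it minimizes $W=\ell+2\nu I$.

Both notions refer to symmetric profiles. Lower $W$ means a higher ex ante payoff for every agent.

If $\theta'$ has conditional mean $\tilde f$, expanding (1) gives

$$\ell(\theta')-\ell(\theta)=\mathbb E(\theta'-g)^2-\mathbb E(\theta-g)^2-\sum_j\lambda_j(\tilde f_j-f_j)^2. \tag3$$

In equilibrium $\theta=\mathbb E[g\mid\theta]$, since replacing $\theta$ by this function of $\theta$ cannot increase leakage. Hence $f_0=g_0=rf_0$, and

$$f_0=0,\qquad \mathbb E\theta^2=\sum_jf_jg_j. \tag4$$

**Lemma 1 (Optimal strategies are equilibria).**

(a) *An optimal strategy exists, and every optimal strategy is an equilibrium. This includes the common-signal case.*

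(b) *Let $\sigma_x>0$ and $c>0$. Then $\ell$ has a minimizer subject to $I\le c$, and every such minimizer is an equilibrium for some $\beta$.*

The proof is in the appendix. Now put

$$m_j=\frac{1+\xi+\dots+\xi^j}{j+1}=\frac1{1-\xi}\int_\xi^1u^j\,du,$$

so that $(\star)$ says $\lambda_j\le m_j$ for all $j\ge2$.

**Theorem 1 (The threshold).** *Let $\sigma_x>0$.*

(a) *Suppose $(\star)$ holds. For every strategy of finite leakage, some Gaussian strategy has no greater loss and no greater leakage. For every $\beta$, every optimal strategy is Gaussian.*

(b) *Suppose $(\star)$ fails. For arbitrarily small $c>0$, there is a nonlinear strategy with leakage at most $c$ that has strictly lower loss than every linear strategy with leakage at most $c$. It can be chosen to be an equilibrium for some $\beta$.*

(c) *Suppose $(\star)$ fails and $\lambda_1<m_1$. For all $\beta$ in a nonempty open interval, every optimal strategy is a nonlinear equilibrium that all agents strictly prefer to every linear equilibrium.*

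The proof has three steps.

1. We bound the leakage of any strategy through its Hermite coefficients (Lemma 2).
2. We find all linear equilibria (Lemma 3) and deduce part (a).
3. We perturb a Gaussian equilibrium (Lemma 4) and deduce parts (b) and (c).

Lemmas 2–4 also hold in the common-signal case, with the same proofs.

### 3.2 Solving the Extended Game

**Fact (I-MMSE [7]).** *If $X$ has finite variance, $B$ is an independent Brownian motion, and $Y_t=tX+B_t$, then $I(X;Y_t)=\frac12\int_0^t\mathbb E\operatorname{Var}(X\mid Y_{t'})\,dt'$.*

**Lemma 2 (Leakage bound).** *A strategy with variance $w>0$ satisfies*

$$2I(\theta)\ge\int_\xi^1\frac{f_1^2\,du}{w-\sum_{j\ge1}u^jf_j^2}. \tag5$$

*For a linear strategy with $f_1\ne0$ and finite leakage, equality holds if and only if the strategy is Gaussian.*

*Proof.* The squared correlation of $X$ and $Y_t$ is $u=t/(1+t)$. So $z$ is equivalent, as a signal about $X$, to $Y_{t_0}$ with $t_0=\xi/(1-\xi)$. By data processing,

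$$I(\theta)=I(\theta;X)-I(\theta;z)\ge I(\theta;Y_t)-I(\theta;Y_{t_0}).$$

Also $I(\theta;Y_t)=I(X;Y_t)-I(X;Y_t\mid\theta)$. Apply the Fact to the law of $X$ and to its conditional laws given $\theta$, and let $t\to\infty$:

$$2I(\theta)\ge\int_{t_0}^\infty\mathbb E\big(\mathbb E[X\mid Y_t,\theta]-\mathbb E[X\mid Y_t]\big)^2dt.$$

The integrand is the squared norm of the projection of $X-\mathbb E[X\mid Y_t]$ onto functions of $(Y_t,\theta)$. It is at least the squared norm of the projection onto the single function $\theta-\mathbb E[\theta\mid Y_t]$. By Mehler's formula, the latter equals

$$\frac{(1-u)^2f_1^2}{w-\sum_{j\ge1}u^jf_j^2}.$$

Substituting $dt=du/(1-u)^2$ gives (5). For a Gaussian strategy, both sides equal $\log\frac{w-\xi f_1^2}{w-f_1^2}$.

Suppose that equality holds for a linear strategy with $f_1\ne0$ and finite leakage. Then $\mathbb E[X\mid Y_t,\theta]$ is affine in $(Y_t,\theta)$ for some $t>0$. The conditional density of $Y_t$ satisfies

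$$\partial_y\log p(y\mid\theta)=\mathbb E[X\mid Y_t=y,\theta]-y/t.$$

Hence $Y_t$ is a multiple of $\theta$ plus an independent normal variable. The multiple is nonzero because $f_1\ne0$. Since $Y_t$ is normal, characteristic functions show that $(Y_t,\theta)$ is jointly normal. Dividing out the characteristic function of $B_t$ shows the same for $(X,\theta)$. ∎

In particular, if $\theta$ has squared correlation $\eta$ with $X$, then

$$I(\theta)\ge C(\eta):=\tfrac12\log\frac{1-\xi\eta}{1-\eta}. \tag6$$

The function $C$ is increasing and strictly convex. For $\eta\in[0,1)$ and an independent standard normal $N$, define

$$G_\eta=\gamma_\eta\big(\eta X+\sqrt{\eta(1-\eta)}\,N\big),\qquad \gamma_\eta=\frac b{1-\lambda_1\eta},$$

$$\nu_\eta=\frac{\gamma_\eta^2}{2C'(\eta)}=\frac{\gamma_\eta^2(1-\eta)(1-\xi\eta)}{1-\xi}.$$

The strategy $G_\eta$ has target $\gamma_\eta X$, leakage $C(\eta)$, and loss

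$$\ell(G_\eta)=\alpha-\frac{b^2\eta}{1-\lambda_1\eta}. \tag7$$

We call it *informative* if $\eta>0$.

**Lemma 3 (Linear equilibria).** *Among linear strategies with leakage at most $C(\eta)$, the strategy $G_\eta$ minimizes the loss. The linear equilibria are the $G_\eta$ with $\eta>0$ and $\nu=\nu_\eta$, together with $G_0=0$ when $\nu\ge\nu_0$.*

*Proof.* A linear strategy with squared correlation $t>0$ has loss

$$\alpha+\alpha f_0^2+(1/t-\lambda_1)f_1^2-2bf_1\ge\ell(G_t).$$

If $t=0$, its loss is at least $\alpha=\ell(G_0)$. The first claim now follows from (6) and (7).

Against a target $\gamma X$, a strategy with squared correlation $t$ costs at least $\gamma^2(1-t)+2\nu C(t)$. The strategy $\gamma(tX+\sqrt{t(1-t)}N)$ attains this value. By convexity in $t$, the strategy $G_\eta$ is an equilibrium exactly under the stated conditions.

Finally, let $\theta$ be a nonzero linear equilibrium. By (4), its target is $\gamma X$ with $\gamma=b+\lambda_1f_1$, and its variance is $\gamma f_1>0$. Its squared correlation is therefore $\eta=f_1/\gamma$, which gives $\gamma=\gamma_\eta$. The strategy $G_\eta$ tracks the target equally well, so $I(\theta)=C(\eta)$. By the equality case of Lemma 2, $\theta$ is $G_\eta$. ∎

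*Proof of Theorem 1(a).* Let $\theta$ be nonlinear, with variance $w$ and finite leakage. Centering it preserves leakage and does not increase loss, so assume $f_0=0$. Put

$$w'=w-\sum_{j\ge2}\lambda_jf_j^2>f_1^2.$$

If $f_1=0$, then $\ell(\theta)=\alpha+w'>\ell(G_0)$. Otherwise, let $\theta'$ be the centered Gaussian strategy with slope $f_1$ and variance $w'$. By (1), it has the same loss as $\theta$.

The denominator in (5) is $w'-uf_1^2-\sum_{j\ge2}(u^j-\lambda_j)f_j^2$. Convexity of $x\mapsto1/x$ gives

$$2I(\theta)\ge2I(\theta')+\sum_{j\ge2}f_j^2\int_\xi^1(u^j-\lambda_j)\,\pi(u)\,du,\qquad \pi(u)=\frac{f_1^2}{(w'-uf_1^2)^2}.$$

Both $u^j$ and the bounded function $\pi$ are strictly increasing. By Chebyshev's integral inequality, each integral is strictly greater than $(m_j-\lambda_j)\int_\xi^1\pi\ge0$. Hence $I(\theta)>I(\theta')$.

So every nonlinear strategy of finite leakage is strictly dominated by a Gaussian one. Lemma 3 handles linear strategies. An optimal strategy is thus a linear equilibrium, by Lemma 1, and is Gaussian by Lemma 3. ∎

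For the converse, we look for perturbations that change the agents' common conditional mean at little cost in leakage.

**Lemma 4 (Instability).** *Let $\eta\in(0,1)$ and $\omega=\xi(1-\eta)/(1-\xi\eta)$. Define*

$$\Lambda_j(\eta)=\lambda_j\sum_{k=0}^jp_k\frac{k+1}{1+\omega+\dots+\omega^k},\qquad p_k=\binom jk(1-\eta)^k\eta^{j-k}.$$

*If $\Lambda_j(\eta)>1$ for some $j\ge2$, there are constants $R\ge0$ and $S>\nu_\eta R$, and strategies $\theta_\varepsilon$ for all small $\varepsilon$, such that*

$$I(\theta_\varepsilon)=C(\eta)+\tfrac12\varepsilon^2R+O(\varepsilon^3),\qquad \ell(\theta_\varepsilon)=\ell(G_\eta)-\varepsilon^2S.$$

*In particular, $G_\eta$ is not optimal at $\nu=\nu_\eta$.*

*Proof.* Write $\gamma=\gamma_\eta$. Under $G_\eta$ there are independent standard normals $U,V$ with

$$\theta=\gamma\sqrt\eta\,U,\qquad X=\sqrt\eta\,U+\sqrt{1-\eta}\,V.$$

Given $U$, the squared correlation of $V$ and $z$ is $\omega$. For a function $\psi$ of $(X,\theta)$, put $\bar\psi=\mathbb E[\psi\mid\theta,z]$ and $R(\psi)=\mathbb E(\psi-\bar\psi)^2$. We first find a bounded $\psi$ with

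$$\mathbb E[\psi\mid X]=0,\qquad \mathbb E[\psi V^2]=0,\qquad \lambda_j\big(\mathbb E[\psi\,\theta\,h_j(X)]\big)^2>\nu_\eta R(\psi). \tag8$$

Consider the polynomial

$$\psi_0=a\,h_{j+1}(U)+\sum_{k=0}^j\frac{\sqrt{p_k(k+1)}}{1-\omega^{k+1}}\,h_{j-k}(U)\,h_{k+1}(V).$$

It lies in the Hermite space of total degree $j+1\ge3$. It is therefore orthogonal to $V^2$, and $\mathbb E[\psi_0\mid X]$ is a multiple of $h_{j+1}(X)$. Since $\eta>0$, we can choose $a$ to make this multiple zero. Mehler's formula gives

$$R(\psi_0)=M:=\sum_{k=0}^j\frac{p_k(k+1)}{1-\omega^{k+1}}.$$

Next use $\theta=\gamma X-\gamma\sqrt{1-\eta}\,V$ and the Hermite identities

$$h_j(X)=\sum_k\sqrt{p_k}\,h_{j-k}(U)h_k(V),\qquad Vh_k(V)=\sqrt{k+1}\,h_{k+1}(V)+\sqrt k\,h_{k-1}(V).$$

They give $\mathbb E[\psi_0\theta h_j(X)]=-\gamma\sqrt{1-\eta}\,M$. Since $\gamma^2(1-\eta)=\nu_\eta(1-\omega)$, the ratio of the two sides of the inequality in (8) is $\lambda_j(1-\omega)M=\Lambda_j(\eta)>1$.

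Bounded functions are dense in $\{\psi\in L^2:\mathbb E[\psi\mid X]=0\}$, as one sees by truncating and subtracting the conditional mean. They remain dense after imposing one more continuous linear constraint. Both sides of the inequality are $L^2$-continuous, so some bounded $\psi$ satisfies (8).

Let $(X,\theta_\varepsilon)$ have density $1+\varepsilon\psi$ with respect to the law of $(X,\theta)$. This preserves the law of $X$, so it defines a strategy. The posterior density of $X$ given the action and $z$ is multiplied by $(1+\varepsilon\psi)/(1+\varepsilon\bar\psi)$. Thus, for some constant $d$,

$$\begin{aligned}I(\theta_\varepsilon)&=C(\eta)+d\varepsilon+\mathbb E[(1+\varepsilon\psi)\log(1+\varepsilon\psi)]-\mathbb E[(1+\varepsilon\bar\psi)\log(1+\varepsilon\bar\psi)]\\&=C(\eta)+d\varepsilon+\tfrac12\varepsilon^2R(\psi)+O(\varepsilon^3).\end{aligned}$$

By (8), $\mathbb E(\theta_\varepsilon-\gamma X)^2$ does not depend on $\varepsilon$. Since $G_\eta$ is a best response at $\nu_\eta$ and $\varepsilon$ may have either sign, $d=0$. Finally, (3) gives the formula for the loss, with

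$$S=\sum_i\lambda_i\big(\mathbb E[\psi\theta h_i(X)]\big)^2>\nu_\eta R(\psi).\qquad∎$$

*Proof of Theorem 1(b) and (c).* Choose $j\ge2$ with $\lambda_j>m_j$. As $\eta\to0$, we have $p_j\to1$ and $\omega\to\xi$, so $\Lambda_j(\eta)\to\lambda_j/m_j>1$. Lemma 4 therefore applies to all small $\eta>0$.

By Lemma 3 and (7), the least linear loss is a smooth function of the allowed leakage, with slope $-2\nu_\eta$ at $C(\eta)$. At $c=I(\theta_\varepsilon)$ it equals

$$\ell(G_\eta)-\varepsilon^2\nu_\eta R+O(\varepsilon^3),$$

which exceeds $\ell(\theta_\varepsilon)$ for small $\varepsilon\ne0$. Lemma 1(b), applied at this $c$, proves (b).

For (c), let $\varphi(t)=t/(1-t\eta)$, which is increasing and convex on $[0,1]$. Since $\lambda_1<(1+\xi)/2$,

$$\frac d{d\eta}\log\nu_\eta=2\varphi(\lambda_1)-\varphi(1)-\varphi(\xi)<0.$$

So for $\nu$ slightly below $\nu_0$, the only linear equilibrium is a $G_\eta$ with $\eta>0$ small. It is not optimal by Lemma 4, and Lemma 1(a) finishes the proof. ∎

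### 3.3 How Much Must the Observer Know?

**Corollary 1 (Phase boundary).** *Fix $\alpha$ and a finite ratio $\vartheta=\sigma_z^2/\sigma_x^2$, and let*

$$r^*(\vartheta)=\inf_{u>0}\frac{e^u-e^{-\vartheta u}}{(1+\vartheta)u}.$$

*If $1-\alpha\le r^*(\vartheta)$, every optimal strategy is Gaussian, for all $\sigma_x>0$ and all $\beta$. If $1-\alpha>r^*(\vartheta)$, the conclusion of Theorem 1(c) holds for all small $\sigma_x>0$. Moreover, $r^*(\vartheta)=1$ for $\vartheta\le1$ and $r^*(\vartheta)<1$ for $\vartheta>1$.*

*Proof.* The expression inside the infimum is the average of $e^{ut}$ over $t\in[-\vartheta,1]$. It is convex in $u$, with value $1$ and derivative $(1-\vartheta)/2$ at $u=0$. This proves the last sentence.

Put $\tau=\log(1/\rho)$, $T=\log(1/\xi)$ and $\vartheta'=\max(\vartheta,1)$. Bernoulli's inequality gives $T\le(1+\vartheta')\tau$. By Chebyshev's integral inequality, and because $e^{-jt}$ is decreasing,

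$$m_j=\frac{\int_0^Te^{-jt}e^{-t}dt}{\int_0^Te^{-t}dt}\ge\frac1T\int_0^Te^{-jt}dt\ge\frac{1-e^{-(1+\vartheta')j\tau}}{(1+\vartheta')j\tau}\ge\rho^jr^*(\vartheta).$$

So $r\le r^*(\vartheta)$ implies $(\star)$.

Conversely, choose $u$ at which the expression is less than $r$. Let $\sigma_x\to0$ and take $j=\lceil u/\tau\rceil$. Then $T\to0$ and $T/\tau\to1+\vartheta$, so $m_j/\rho^j$ converges to that expression and $(\star)$ eventually fails. Also $m_1\to1>r\ge\lambda_1$. ∎

## 4 The Outside Observer

Against an outside observer, we can describe all equilibria, including inefficient ones.

**Theorem 2 (Noise or rounding).** *Let $\sigma_z=\infty$.*

(a) *For $\sigma_x\ge0$, every equilibrium is Gaussian or discrete.*

(b) *For $\sigma_x>0$, all equilibria at all $\beta$ are Gaussian if and only if $(j+1)\lambda_j\le1$ for every $j\ge2$.*

(c) *Let $\sigma_x\ge0$, and suppose $\lambda_j(1+j\nu)>1$ for some $j\ge2$. Then every optimal strategy is a discrete equilibrium that all agents strictly prefer to every informative linear equilibrium. It is nonconstant if $\nu<b^2$.*

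When $\sigma_x=0$, the hypothesis of (c) holds for every $\alpha$ and $\beta$. For given $\alpha$ and $\beta$, it therefore also holds for all small $\sigma_x$.

For a probability measure $q$ on actions, put $Q_q(t)=\int e^{-(a-t)^2/2\nu}q(da)$. The Gibbs variational formula states that

$$\min_p\Big\{\int(a-t)^2p(da)+2\nu\,\mathrm{KL}(p\|q)\Big\}=-2\nu\log Q_q(t), \tag9$$

with unique minimizer $p(da)\propto e^{-(a-t)^2/2\nu}q(da)$. Also $I(X;\theta)=\min_q\mathbb E\,\mathrm{KL}(p_X\|q)$, where $p_X$ is the conditional law of $\theta$. This minimum is attained at the marginal law of $\theta$.

The next lemma contains the classical optimality conditions of rate-distortion theory [3, 11].

**Lemma 5 (Best responses).** *Let $\theta$ be an equilibrium with law $q$ and target $g$, and let $Q=Q_q$. Then*

$$p_X(da)=\frac{e^{-(a-g)^2/2\nu}}{Q(g)}\,q(da),\qquad f=g+\nu\frac{Q'(g)}{Q(g)}. \tag{10}$$

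*The function $F(a)=\mathbb E[e^{-(a-g)^2/2\nu}/Q(g)]$ is entire, is at most $1$ on $\mathbb R$, and equals $1$ on the support of $q$. Moreover, $\mathbb E(\theta-g)^2\le\nu$.*

*Proof.* The two variational formulas show that (10) holds and that $q$ maximizes $\mathbb E\log Q_q(g)$. Replace $q$ by $(1-\varepsilon)q+\varepsilon\delta_a$ and let $\varepsilon\downarrow0$. Fatou's lemma gives $F(a)\le1$.

Thus $e^{a^2/2\nu}F(a)$ is an everywhere finite two-sided Laplace transform, and $F$ is entire. Since $\int F\,dq=1$, we have $F=1$ on the support of $q$. Hence $F''\le0$ there. Integrating against $q$ gives $\mathbb E(\theta-g)^2-\nu\le0$. ∎

*Proof of Theorem 2(a).* Suppose the support of $q$ has an accumulation point. Then $F\equiv1$. By uniqueness of Laplace transforms, $g(X)$ has density $Q/\sqrt{2\pi\nu}$. The function $Q$ is entire, positive on $\mathbb R$, and satisfies $|Q(t)|\le e^{(\operatorname{Im}t)^2/2\nu}$. We show that it has no complex zeros.

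First let $\sigma_x>0$, so that $g$ is entire. It is nonconstant because $g(X)$ has a density. A real zero of $g'$ would make that density unbounded, so $g$ is strictly monotone. Changing variables,

$$Q(g(x))\,g'(x)=\pm\sqrt\nu\,e^{-x^2/2}.$$

This holds on $\mathbb R$, and hence on $\mathbb C$. So $g$ omits every zero of $Q$. Such zeros are nonreal and come in conjugate pairs. By Picard's theorem $g$ omits at most one value, so there are none.

Now let $\sigma_x=0$. Then $g=\alpha X+rf$, and (10) gives

$$X=\chi(g),\qquad \chi(t)=t-\frac{r\nu}\alpha\frac{Q'(t)}{Q(t)}.$$

Since $g$ has a positive continuous density and $X$ has a bounded one, $\chi'$ has no real zero. Changing variables gives $e^{-\chi^2/2}=\pm Q/(\sqrt\nu\,\chi')$. The right side is meromorphic on $\mathbb C$. At a zero of $Q$, the function $\chi$ would have a pole and the left side an essential singularity. So again $Q$ has no zeros.

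In both cases, Hadamard's factorization theorem makes $Q$ the exponential of a polynomial of degree at most two. Thus $g(X)$ is normal. Being a monotone function of $X$, it is affine in $X$. By (10), $f$ is affine, and Lemma 3 shows that the equilibrium is Gaussian. ∎

*Proof of Theorem 2(b).* Necessity is Theorem 1(b) with $\xi=0$. For sufficiency, let $\theta$ be an equilibrium, and put $v(x)=\operatorname{Var}(\theta\mid X=x)$ and $\bar v=\mathbb Ev(X)$. Differentiating (10) gives $\nu f'=vg'$. Gaussian integration by parts then gives

$$\mathbb E[v\,g'^2]=\nu\sum_jjf_jg_j,\qquad \mathbb E[v\,g']=\nu f_1. \tag{11}$$

To justify this, note that the $g_j$ decay geometrically, so $g'$ and $Xg'-g''=\sum_j jg_jh_j$ are in $L^2$. Take smooth cutoffs $\phi_n\uparrow1$ with $\phi_n'\to0$ uniformly. Then

$$\mathbb E[\phi_nf'g']=\mathbb E\big[f\big(\phi_n(Xg'-g'')-\phi_n'g'\big)\big]\to\sum_jjf_jg_j.$$

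Since $f'g'\ge0$, monotone convergence proves the first identity. Cauchy–Schwarz then shows that $f'$ is integrable, and the second identity follows.

Cauchy–Schwarz applied to (11), together with Lemma 5, gives

$$f_1^2\,\mathbb E(\theta-g)^2\le\nu f_1^2\le\bar v\sum_jjf_jg_j. \tag{12}$$

Define

$$S_1=\sum_{j\ge2}(1-\lambda_j)f_j^2,\qquad S_2=\sum_{j\ge2}\lambda_j(1-\lambda_j)f_j^2,\qquad S_3=\sum_{j\ge2}j\lambda_jf_j^2.$$

By (2) and (4),

$$f_1g_1=f_1^2+\bar v+S_1,\qquad \mathbb E(\theta-g)^2=g_1^2-f_1g_1-S_2,\qquad \sum_jjf_jg_j=f_1g_1+S_3.$$

Substituting into (12) yields $f_1g_1S_1\le f_1^2S_2+\bar vS_3$, that is,

$$S_1^2+f_1^2(S_1-S_2)+\bar v\,(S_1-S_3)\le0.$$

We always have $S_2\le S_1$, and the hypothesis gives $S_3\le S_1$. Hence $S_1=0$. The equilibrium is linear, and so Gaussian by Lemma 3. ∎

*Proof of Theorem 2(c).* An informative linear equilibrium $G_\eta$ has $1-\eta=\nu/\gamma_\eta^2\ge\nu$, because $\gamma_\eta\le1$. Since $\omega=0$,

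$$\Lambda_j(\eta)=\lambda_j\big(1+j(1-\eta)\big)\ge\lambda_j(1+j\nu)>1.$$

By Lemma 4, $G_\eta$ is not optimal. By Lemma 1(a) and part (a), every optimal strategy is therefore discrete. The only possible constant equilibrium is $G_0$, which requires $\nu\ge\nu_0=b^2$. ∎

**Remark (Finitely many players).** With $n\ge2$ players, the coordination loss is $r_n(\theta_i-\bar\theta_{-i})^2$, where $r_n=r(1-1/n)^2$ and $\bar\theta_{-i}$ averages the other actions. The symmetric equilibria are thus those of the continuum game with $\alpha$ and $\nu$ divided by $\alpha+r_n$. After this substitution, Theorem 2(a) and (b) hold for every $n\ge2$. Our welfare comparisons concern the continuum.

## 5 Price of Privacy

Let $\sigma_x>0$. Without privacy concerns, agents play $\kappa X$ with $\kappa=b/(1-\lambda_1)$ and lose $\ell_0=\alpha-b^2/(1-\lambda_1)>0$. Following [5], we measure the price of privacy by a ratio of losses.

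**Definition (Price at a given leakage).** For $c>0$, let $\mathrm{PoP}(c)=\min\{\ell(\theta):I(\theta)\le c\}/\ell_0$. Let $\mathrm{PoP}_{\rm lin}(c)$ be the same quantity with the minimum taken over linear strategies.

By Lemmas 1 and 3, both prices are attained in equilibrium, possibly for different $\beta$.

**Theorem 3 (The cost of insisting on noise).** *For $\sigma_x>0$, every observer and every $c>0$,*

$$1\le\frac{\mathrm{PoP}_{\rm lin}(c)-1}{\mathrm{PoP}(c)-1}\le\frac1\alpha.$$

*The ratio equals $1$ for all $c$ if and only if $(\star)$ holds. For an outside observer, its supremum over $\sigma_x$ and $c$ is at least $6/(\pi e\alpha)$.*

*Proof.* Write $c=C(\eta)$. By (7), the least excess loss of a linear strategy is

$$\ell(G_\eta)-\ell_0=\frac{b^2(1-\eta)}{(1-\lambda_1)(1-\lambda_1\eta)}. \tag{13}$$

Let $\theta$ be any centered strategy with leakage at most $c$. Apply (3) at the strategy $\kappa X$, which is its own target, and then use (6):

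$$\ell(\theta)-\ell_0\ge(1-\lambda_1)\,\mathbb E(\theta-\kappa X)^2\ge(1-\lambda_1)\kappa^2(1-\eta).$$

The ratio is therefore at most $1/(1-\lambda_1\eta)\le1/\alpha$. The second claim follows from Theorem 1.

For the last claim, let $\theta$ round $X$ to the nearest multiple of $\delta$. As $\delta\to0$, the standard fine-quantization estimates give

$$c:=I(\theta)=\tfrac12\log(2\pi e/\delta^2)+o(1),\qquad \mathbb E(\theta-X)^2\sim\delta^2/12.$$

Thus $1-\eta=e^{-2c}\sim\delta^2/(2\pi e)$. First let $\sigma_x\to0$ with $\delta$ fixed. By (1), $\ell(\theta)-\ell_0\to\alpha\,\mathbb E(\theta-X)^2$, while (13) tends to $\alpha(1-\eta)/(1-r\eta)$. As $\delta\to0$, the second limit divided by the first tends to $6/(\pi e\alpha)$. ∎

## 6 Discussion and Future Directions

The best way to hide depends on who is watching. Against a peer, Gaussian noise is optimal among all symmetric strategies, which supports the form of strategy proposed in [5]. Against a less informed observer, agents may do better by using the similarity of their signals to correlate their errors.

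By (10), a discrete equilibrium against an outside observer has the form of the exponential mechanism [12], on a menu that the agents choose themselves. If the menu has at least two points, it is not purely locally differentially private. Indeed, the log-odds of two menu points are a nonconstant affine function of $g$. If $g$ were bounded, then $f$ would be bounded by (10), contradicting (2). The question in [5] of which games implement local differential privacy therefore calls for a different model.

When $\sigma_z<\infty$, our results do not say whether the optimal nonlinear equilibria are discrete, or whether inefficient nonlinear equilibria can exist under $(\star)$. We also do not determine the optimal menus, or treat the precision measure of privacy in [5].

## A Omitted Proofs

### Proof of Lemma 1

*Existence when $\sigma_x>0$.* Since $\ell\ge\alpha\,\mathbb E(\theta-s)^2$, a minimizing sequence for either problem has bounded second moments. Pass to a subsequence along which the laws of $(X,\theta)$ converge weakly.

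Each $f_j=\mathbb E[\theta h_j(X)]$ converges by uniform integrability. Also $\sum_{j>J}\lambda_jf_j^2\le\rho^J\mathbb E\theta^2$, which is uniformly small for large $J$. Since $\mathbb E\theta^2$ is lower semicontinuous, so is $\ell$ along the sequence.

The leakage is the relative entropy of $P_{X,\theta,z}$ with respect to $P_{\theta,z}P_{X\mid z}$. Both laws depend weakly continuously on the law of $(X,\theta)$, so leakage is also lower semicontinuous. The limit is therefore a minimizer.

*Existence in the common-signal case.* Here

$$\ell(\theta)=\min_{t(\cdot)}\mathbb E\Big[(\theta-t(X))^2+\frac\alpha r(t(X)-X)^2\Big].$$

By (9),

$$\inf W=\inf_q\ \mathbb E\min_{t\in\mathbb R}\Big[-2\nu\log Q_q(t)+\frac\alpha r(t-X)^2\Big].$$

Take a minimizing sequence of measures converging vaguely to a subprobability measure $q$. The corresponding functions $Q$ converge locally uniformly and are at most $1$. The bracket is nonnegative and uniformly coercive in $t$, so its minimum is lower semicontinuous along the sequence.

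By Fatou's lemma, the value at $q$ is at most $\inf W$. In particular $q\ne0$, and normalizing $q$ can only lower the value. The smallest minimizer $t(X)$ and the Gibbs law in (9) then define an optimal strategy.

*Equilibrium.* Let $\theta$ be optimal, with target $g$. By (3), every $\theta'$ satisfies

$$\mathbb E(\theta'-g)^2+2\nu I(\theta')-\mathbb E(\theta-g)^2-2\nu I(\theta)\ge W(\theta')-W(\theta)\ge0.$$

This proves (a).

In the same way, a minimizer $\theta$ in (b) minimizes $\mathbb E(\theta'-g)^2$ subject to $I(\theta')\le c$. This objective is linear in the conditional law of $\theta'$, leakage is convex in that law, and a constant action satisfies the constraint strictly. So there is a Lagrange multiplier $\nu\ge0$ for which $\theta$ minimizes $\mathbb E(\theta'-g)^2+2\nu I(\theta')$ among strategies of finite leakage.

Suppose $\nu=0$. Comparing with finite-valued approximations of $g$ gives $\theta=g(X)$. The entire function $g$ is nonconstant, since otherwise $f_1=0$ and $g_1=b\ne0$. Thus $g(X)$ has no atoms given $z$, and $I(\theta)=\infty$, a contradiction. Hence $\nu>0$, and $\theta$ is an equilibrium for $\beta=2\nu/(1+2\nu)$. ∎
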